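# A Reverse Sampler without a Jacobian: Sharp Efficiency Bounds for Linear Random Utility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reverse sampler matches simulated to observed statistics and weights each solution using a Jacobian. When simulated agents make discrete choices, this Jacobian is zero almost everywhere. We find the best replacement, and its cost, in random utility models with independent agents, utility linear in $K$ parameters, a regular taste shock density, and average demands as statistics. The solutions form a polyhedron. Weighting by its prior mass is optimal among importance samplers that use one simulated sample of the observed size $T$ per draw and stay exact when the shock distribution is perturbed. As $T\to\infty$ in a fixed, correctly specified model, the effective sample size per accepted draw converges to $2^K/K!$ divided by the Mahler volume of a zonotope. This limit is at most $2^{-K}$, and the bound is attained. Under exact identification, the acceptance rate tends to one if and only if the jumps in individual demand form a unimodular system, and simulating $m$ additional agents leaves a limiting efficiency loss of exact order $m^{-1/2}$.

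## 1 Introduction

Bayesian inference needs a prior and a likelihood. In many economic models the likelihood is out of reach even though data are easy to simulate. Approximate Bayesian Computation (ABC) then proposes values of the $K$ parameters $\theta$ and retains those whose simulated statistics fall near the $L\ge K$ observed ones, $\hat\psi$. The reverse sampler (RS) of Forneron and Ng (2016), found independently by Meeds and Welling (2015), draws the shocks first and solves for a $\theta$ that matches $\hat\psi$. Each solution is weighted by the prior density divided by the volume of a Jacobian. In smooth models this weighting can be almost free. In the exactly identified exponential example of Forneron and Ng, the weight is proportional to a gamma variable with shape $T$, so the effective sample size per draw is $T/(T+1)$.

A leading application of simulation estimation, however, is discrete choice, as in McFadden (1989) and Pakes and Pollard (1989). There the simulated statistics are step functions of $\theta$ and the RS weight is undefined. One can smooth the choices, as in Bruins et al. (2018), or exploit the form of the shock distribution, as in Frazier, Oka and Zhu (2019). This paper asks what should replace the Jacobian if we do neither, and whether the replacement is still almost free.

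We answer both questions for random utility models that are linear in $\theta$, with average demands as statistics, under Assumption A below. Section 2 shows that the best weight is the prior mass of the set of solutions. It is optimal among all importance samplers that simulate $T$ agents per draw and remain exact under small changes in the shock distribution. Section 3 treats exact identification. The efficiency has an explicit positive limit as $T\to\infty$, but the limit never exceeds $2^{-K}$. Moreover, the moment equations can fail to have a solution with a probability that does not vanish, and we compute it. Section 4 proves the general result for $L\ge K$. Section 5 shows how additional simulated agents restore efficiency.

Several ingredients are known. Ikonomov and Gutmann (2020) proposed replacing the Jacobian by the volume of an acceptance region, and our sampler is a version of theirs with zero tolerance. Chiong, Galichon and Shum (2016) and Bonnet et al. (2022) compute solution sets of simulated demand equations. For logit shocks these sets correspond to the random polytopes of Dempster (1972), studied further by Jacob et al. (2021). Dempster, and Xu (2026) for general assignment problems, show that choice probabilities at certain extreme solutions are Dirichlet distributed. Such laws correspond to priors that change with the shock distribution, whereas our prior on $\theta$ is given.

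The link between the Mahler volume and the cells of a Poisson hyperplane tessellation is classical, as is the device of counting cells by their lowest vertices; see Matheron (1975) and Schneider and Weil (2008, Chapter 10). Unimodularity is the condition for guaranteed existence of equilibrium with indivisible goods in Danilov, Koshevoy and Murota (2001) and Baldwin and Klemperer (2019). To our knowledge, the efficiency bound over all samplers, the acceptance rate and the effect of additional agents are new.

### 1.1 Preliminaries

We index draws by $b=1,\dots,B$ and agents by $t=1,\dots,T$. Limits in $T$ hold the model fixed, and $x_T\sim y_T$ means $x_T/y_T\to1$. The letters $c$ and $M$ denote positive constants that may change from line to line. The $N(0,\Sigma)$ density is $\phi_\Sigma$.

Let $\mathcal A\subset\mathbb Z^L$ be a finite set of bundles and $X$ a known $L\times K$ matrix. Agents have independent shocks $\varepsilon=(u,e)$ with law $F$ and choose
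$$y(\theta,\varepsilon)=\operatorname*{argmax}_{a\in\mathcal A}\ \{u(a)+a'(X\theta+e)\}.$$
Here $e\in\mathbb R^L$ has density $f(e|u)$, and $u$ is an arbitrary random valuation. The value $u(a)=-\infty$ marks an unavailable bundle, and some bundle is always available. Let $p(\theta)$ be the vector of choice probabilities and $\psi(\theta)=\mathbb E\,y(\theta,\varepsilon)$. We observe the average demand $\hat\psi=n/T$. The likelihood $\mathcal L(\theta)$ is the probability that $T$ choices sum to $n$.

Given $u$, the set of $z\in\mathbb R^L$ at which $a$ maximizes $u(a)+a'z$ is a polyhedron. For a pair $i=\{a,\tilde a\}$ of distinct bundles, the *jump* is $d_i=\pm(\tilde a-a)$, with the sign fixed arbitrarily. The *wall* $W_i(u)$ is the intersection of the two polyhedra if both have interior points, and is empty otherwise. It lies in the *tie hyperplane* on which the two bundles give equal utility. With $\sigma$ denoting $(L-1)$-dimensional measure, the density of agents on this margin is
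$$\lambda_i(\theta)=\frac1{|d_i|}\,\mathbb E\int_{W_i(u)}f(z-X\theta\,|\,u)\,d\sigma(z).$$
Let $\mathcal E$ be the set of pairs with $\lambda_i>0$.

**Assumption A:**

i. The density $f(e|u)$ is positive, continuous in $e$, and at most $M(1+|e|)^{-L-1}$.

ii. The graph $(\mathcal A,\mathcal E)$ is connected and its jumps generate the lattice $\mathbb Z^L$. The matrix $X$ has rank $K$, and $X'd_i\ne0$ for $i\in\mathcal E$.

iii. The prior $\pi(\theta)$ is a probability density, positive and continuous near $\theta_0$. The vector $n=n_T$ is a sum of $T$ bundles, and $\xi_T=\sqrt T(\hat\psi-\psi(\theta_0))$ is bounded.

By (i), ties have probability zero at each fixed $\theta$, each $\lambda_i$ is continuous, and $\mathcal E$ does not depend on $\theta$. Also, any fixed set of linearly independent linear functions of $e$ has a bounded joint density given $u$. By (ii), all choice probabilities are positive and $\Sigma=\operatorname{Var}y(\theta_0,\varepsilon)$ is nonsingular. The data are treated as a fixed sequence. If they are generated at $\theta_0$, then $\xi_T$ is bounded in probability and our limits hold in probability.

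**Lemma 1.** *Suppose A(i) holds. If $\theta_k\to\theta$, $h_k\to h$ and $\eta_k\downarrow0$, then for $i=\{a,\tilde a\}$,*
$$\eta_k^{-1}\,\mathbb P\{y(\theta_k,\varepsilon)=a,\ y(\theta_k+\eta_kh_k,\varepsilon)=\tilde a\}\to\lambda_i(\theta)\max\{(\tilde a-a)'Xh,\,0\}.$$

*Proof.* Fix $u$ and consider the segment from $z=X\theta_k+e$ to $z+\eta_kXh_k$. It meets two nonparallel tie hyperplanes with probability $O(\eta_k^2)$. For large $k$ it cannot meet two distinct parallel ones. When it meets only one, the choice changes from $a$ to $\tilde a$ exactly when the segment crosses $W_i(u)$ towards $\tilde a$. The starting points of such segments form a prism with base $W_i(u)$ and height $\eta_k\max\{(\tilde a-a)'Xh_k,0\}/|d_i|$. Continuity of $f$ and its bound give the limit conditional on $u$. The conditional probability is at most $M\eta_k$ for every $u$, so dominated convergence applies. ∎

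It follows that $p$ and $\psi$ are continuously differentiable, with
$$\psi_\theta(\theta)=H(\theta)X,\qquad H(\theta)=\sum_{i\in\mathcal E}\lambda_i(\theta)d_id_i'.$$
The matrix $H(\theta)$ is positive definite. When $\lambda_i$ and $H$ have no argument, they are evaluated at $\theta_0$.

## 2 The Reverse Sampler: Discrete Outcomes

Given $T$ shocks, let the *cell* $C$ be the set of $\theta$ at which every agent has a unique choice and the choices sum to $n$. If an agent strictly chooses $a$ at $\theta$ and $\tilde a\ne a$ at $\tilde\theta$, adding the two utility comparisons gives
$$(\tilde a-a)'X(\tilde\theta-\theta)>0.\tag{1}$$
Summing over agents shows that nobody switches between two points of $C$. Hence $C$ is empty or an open convex polyhedron on which all choices are constant. In the second case its closure is the set of minimizers of
$$\sum_t\max_a\{u_t(a)+a'(X\theta+e_t)\}-n'X\theta,$$
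so it can be found by linear programming. The sampler is as follows. For $b=1,\dots,B$:

i. Draw $T$ shocks from $F$.

ii. Find their cell $C^b$.

iii. Set $w^b=\int_{C^b}\pi(\theta)d\theta$. If $w^b>0$, draw $\theta^b$ from the prior restricted to $C^b$.

iv. Give $\theta^b$ the weight $w^b/\sum_b w^b$.

Since $\mathbb P(\theta\in C)=\mathcal L(\theta)$, Fubini's theorem gives $\mathbb E[w^b\varphi(\theta^b)]=\int\varphi\pi\mathcal L$ for bounded measurable $\varphi$. Weighted averages therefore converge to posterior expectations as $B\to\infty$. We study the acceptance rate and the efficiency,
$$\mathrm{Acc}_T=\mathbb P(w>0),\qquad \mathrm{Eff}_T=\frac{(\mathbb Ew)^2}{\mathbb Ew^2}.$$
The latter is the limit of the usual effective sample size divided by $B$.

Could another rule do better? Call a *sampler* any measurable rule that maps $T$ simulated shocks and independent random numbers to a point $\vartheta$ and a real weight $\omega$ with $\mathbb E\omega^2<\infty$. It is *exact under a shock law $G$* if, for some $\rho(G)\neq0$,
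$$\mathbb E_G[\omega\varphi(\vartheta)]=\rho(G)\int\varphi\pi\mathcal L_G\quad\text{for all bounded measurable }\varphi.\tag{2}$$
It is *likelihood-free* if, for some $\eta\in(0,1)$, the same rule is exact under every $G$ with $|dG/dF-1|\le\eta$. The RS and ABC with zero tolerance both qualify. Methods that integrate analytically against $F$ generally do not.

**Proposition 1.** *Under Assumption A, for every $T$, every likelihood-free sampler and every bounded measurable $\varphi$,*
$$\mathbb E[\omega\varphi(\vartheta)\mid\text{the unordered shocks}]=\rho(F)\int_C\varphi\pi\quad\text{a.s.}\tag{3}$$
*In particular, $(\mathbb E\omega)^2/\mathbb E\omega^2\le\mathrm{Eff}_T$.*

*Proof.* The main step is to show that $\rho(G)$ cannot vary with $G$. Write $\mathcal L_G(\theta)=Q(p_G(\theta))$, where
$$Q(x)=\sum_{a_1+\dots+a_T=n}x_{a_1}\cdots x_{a_T}.$$
The Laurent polynomial $\sum_ap_a(\theta_0)z^a$ has at least two terms, so it vanishes at some $z\in(\mathbb C\setminus\{0\})^L$. The vector $x^*_a=p_a(\theta_0)z^a$ has coordinate sum zero, and $Q(x^*)=z^n\mathcal L(\theta_0)\ne0$.

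Take $\theta_1=\theta_0$, and take $\theta_2$ a small step away in a direction not orthogonal to any $X'd_i$, $i\in\mathcal E$. By Lemma 1, the pair $(y(\theta_1,\varepsilon),y(\theta_2,\varepsilon))$ gives positive probability to every $(a,a)$ and to one orientation of every edge. Its support is thus a connected bipartite graph. For a bounded function $g$ with mean zero, put
$$x_a(\theta)=\mathbb E[g(\varepsilon)\,\mathbb I\{y(\theta,\varepsilon)=a\}].$$
By connectedness, as $g$ ranges over the mean zero functions of the pair, $(x(\theta_1),x(\theta_2))$ ranges over all pairs of vectors with coordinate sums zero. Let $V$ be any finite-dimensional space of bounded mean zero functions that contains these $g$.

Consider the two forms $Q(r\,p(\theta_j)+s\,x(\theta_j))$, $j=1,2$, of degree $T$ in $(r,s)$. Their resultant is a polynomial in $(x(\theta_1),x(\theta_2))$. It is nonzero at $(x^*,0)$, since there the second form vanishes only at $r=0$, where the first does not. Hence for a dense set of $g\in V$, the two forms have no common zero on the complex projective line.

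Fix such a $g$ with $|g|\le\eta$ and put $dG=(r+sg)dF$. Both $\mathbb E_G[\omega\varphi(\vartheta)]$ and $\int\varphi\pi\mathcal L_G$ extend to forms of degree $T$ in $(r,s)$. Applying (2) with $r=1$ and $|s|\le1$ shows that their ratio is the same rational function $\rho$ for every $\varphi$ with a nonzero denominator. At any point of the projective line, $\mathcal L_G(\theta_j)\ne0$ for some $j$. Since $\mathcal L_G$ is continuous in $\theta$, the denominator is nonzero at that point when $\varphi$ indicates a small ball around $\theta_j$. Thus $\rho$ has no pole and is constant. By continuity in $g$, and because $V$ was arbitrary, $\rho(G)=\rho(F)$ whenever $\|dG/dF-1\|_\infty<\eta$.

The rest is the completeness argument of Halmos (1946). Let $\Psi$ be the difference between the two sides of (3). It is a symmetric integrable function of the shocks. By (2) and homogeneity, $\mathbb E[\Psi\prod_tg(\varepsilon_t)]=0$ for all $g$ uniformly close to one. Polarization gives $\mathbb E[\Psi\prod_tg_t(\varepsilon_t)]=0$ for all bounded $g_1,\dots,g_T$, so $\Psi=0$ almost surely. The efficiency bound follows from Jensen's inequality with $\varphi=1$. ∎

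## 3 Efficiency: Case $K=L$

The efficiency depends on the margins of choice through the norm
$$\Lambda(h)=\sum_{i\in\mathcal E}\lambda_i|d_i'Xh|.$$
By Lemma 1, this is the limiting expected number of agents who switch when $\theta_0$ moves by $h/T$. It is the support function of the zonotope, or sum of segments,
$$Z=\sum_{i\in\mathcal E}\lambda_i[-X'd_i,\,X'd_i].$$
The polar body is $Z^\circ=\{h:\Lambda(h)\le1\}$, and $\int e^{-\Lambda(h)}dh=K!\operatorname{vol}(Z^\circ)$. The product $\operatorname{vol}(Z)\operatorname{vol}(Z^\circ)$ is the Mahler volume of $Z$. Define
$$\mu(Z)=\frac{2^K}{K!\operatorname{vol}(Z)\operatorname{vol}(Z^\circ)}.$$

We use three facts from convex geometry. For a $K$-element set $I\subset\mathcal E$, let $D_I$ have columns $d_i$, $i\in I$, and let $\lambda_I=\prod_{i\in I}\lambda_i$. The volume formula for zonotopes (Shephard, 1974) reads
$$\operatorname{vol}(Z)=2^K\sum_I\lambda_I|\det X'D_I|.\tag{4}$$
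The Mahler volume of a centered zonotope is at least $4^K/K!$, with equality exactly for parallelotopes (Reisner, 1986). It is at most $\kappa_K^2$, where $\kappa_K$ is the volume of the unit ball (Santaló, 1949). Therefore
$$\frac{2^K}{K!\,\kappa_K^2}\le\mu(Z)\le2^{-K}.\tag{5}$$

When $K=L$ we reparameterize so that $X$ is the identity. The jumps are *unimodular* if every $\det D_I$ is $0$ or $\pm1$.

**Proposition 2.** *Under Assumption A with $K=L$,*
$$\mathrm{Acc}_T\to\alpha=\frac{\sum_I\lambda_I|\det D_I|}{\sum_I\lambda_I(\det D_I)^2},\qquad \mathrm{Eff}_T\to\alpha\,\mu(Z)=\frac1{\det H\int e^{-\Lambda(h)}dh}.$$
*We have $\alpha=1$ if and only if the jumps are unimodular. The limiting efficiency is at most $2^{-K}$, with equality if and only if the jumps are, up to sign and repetition, a basis of $\mathbb Z^K$.*

*Proof.* Apply Proposition 3 below, in which $T^K\ell_T=1/\det H$ when $K=L$. The Cauchy–Binet formula gives $\det H=\sum_I\lambda_I(\det D_I)^2$, and the two limits follow from (4). The determinants are integers, so $\alpha\le1$, with equality exactly under unimodularity. By (5), the efficiency equals $2^{-K}$ exactly when, in addition, $Z$ is a parallelotope. This means that the jumps lie on $K$ lines. Unimodularity then forces them to be a lattice basis up to sign, and the converse is immediate. ∎

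By Proposition 1, the limiting bound $2^{-K}$ applies to every likelihood-free sampler that simulates $T$ agents per draw. The contrast with smooth models has a simple source. A smooth Jacobian averages over all $T$ agents and settles down as $T$ grows. The cell is cut out by a few marginal agents, so its relative size stays random.

**Example 1: Multivariate Probit.** Let $\mathcal A=\{0,1\}^K$, $u=0$ and $e\sim N(0,\Omega)$ with $\Omega$ nonsingular. The jumps are the coordinate vectors. Hence $\alpha=1$ and the limiting efficiency is $2^{-K}$, for every $\Omega$ and $\theta_0$.

**Example 2: Multinomial Probit.** Let $\mathcal A$ consist of zero and the $K$ coordinate vectors, with $u=0$ and $e$ nonsingular normal. The jumps are columns of a directed incidence matrix with one row deleted. They are unimodular, so $\alpha=1$.

Suppose the $K+1$ alternatives have i.i.d. normal utility shocks and $\theta_0=0$. Then all $\lambda_i$ equal some $\lambda$, and $\det H=\lambda^K(K+1)^{K-1}$. Put $h_0=0$ and sort $h_0,\dots,h_K$. The $k$-th gap has coefficient $\lambda k(K+1-k)$ in $\Lambda(h)$. Summing over orderings gives $\int e^{-\Lambda}=(K+1)!/(\lambda^KK!^2)$, so the limiting efficiency is $K!/(K+1)^K$.

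**Table 1: Limiting Efficiency per Accepted Draw**

| $K$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Upper bound (Example 1) | 0.5 | 0.250 | 0.125 | 0.0313 | 0.00098 |
| Symmetric multinomial probit | 0.5 | 0.222 | 0.094 | 0.0154 | 0.00014 |
| Lower bound in (5) | 0.5 | 0.203 | 0.076 | 0.0096 | 0.00004 |

**Example 3: Substitutes and Complements.** Let $\mathcal A=\{0,1\}^2$ and let $e$ be standard normal and independent of $u$. Suppose $u$ is zero except for $u(1,1)$, which takes both signs with positive probability. Then $(1,1)$ and $(1,-1)$ are both jumps, with densities $\lambda_+$ and $\lambda_-$. They are the only pair with determinant $\pm2$, so
$$1-\alpha=\frac{2\lambda_+\lambda_-}{\det H}>0.$$
If $-\theta$ is read as a price vector, this is the limiting probability that a random economy with supply $n$ has no equilibrium with strict choices.

**Example 4: Probit with Dummy Regressors.** Let $y=x\,\mathbb I\{x'\theta+\nu>0\}$, where $\nu$ is standard normal and $x$ is independent and uniform on $\{0,1\}^K$. Both are simulated. This is our model with $u=0$ on the menu $\{0,x\}$ and, for $x\neq0$, independent $N(0,|x|^{-2})$ coordinates of $e$. At $\theta_0=0$ all jumps have equal density. If $D$ is a $K\times K$ matrix of independent fair zeros and ones, then $\mathbb E(\det D)^2=K!\det\mathbb E[xx']=(K+1)!/4^K$. Hence
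$$\alpha=\frac{\mathbb E|\det D|}{\mathbb E(\det D)^2}\le\frac{2^K}{\sqrt{(K+1)!}}.$$
With twenty regressors the limiting acceptance rate is below $1.5\times10^{-4}$, although the model is exactly identified.

## 4 Efficiency: Case $L\ge K$

Define
$$\ell_T=T^{-(L+K)/2}\int_{\mathbb R^K}\phi_\Sigma(\xi_T-HXv)\,dv.$$
The integral is bounded away from zero and infinity.

**Proposition 3.** *Under Assumption A,*
$$\mathrm{Acc}_T\sim T^K\ell_T\,2^{-K}\operatorname{vol}(Z),\qquad \frac{\mathrm{Eff}_T}{\mathrm{Acc}_T}\to\mu(Z).$$

The best efficiency in the class of Proposition 1 is thus of order $T^{-(L-K)/2}$. This is a discrete counterpart of the reduction from $L$ to $L-K$ dimensions described by Forneron and Ng. Accept-reject ABC with zero tolerance has efficiency $\int\pi\mathcal L$, which is of order $T^{-(L+K)/2}$.

*Proof.* By passing to subsequences we may assume $\xi_T\to\xi$. Let $q(\theta,\tilde\theta)$ be the probability that an agent chooses differently at $\theta$ and $\tilde\theta$. Take a closed ball $U$ around $\theta_0$ on which $\pi$ is positive and continuous. Take it so small that $q(\theta,\tilde\theta)\le\min_ap_a(\theta)/4$ on $U\times U$.

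*Step 1: the first moment.* Since $X'H(\theta)X$ is continuous and positive definite, integration along a ray gives
$$|\psi(\theta)-\psi(\theta_0)|\ge c\min\{|\theta-\theta_0|,1\}.$$
The tie hyperplanes of $T$ agents cut the parameter space into $O(T^K)$ faces. By the inequality of Vapnik and Chervonenkis (1971), the frequencies of strict choices are therefore within any fixed distance of $p(\theta)$, uniformly in $\theta$, outside an event of probability $O(e^{-cT})$. Hence
$$\mathbb P(C\not\subset U)=O(e^{-cT}).\tag{6}$$

Let $P_T(x;p)$ be the probability that $T$ independent draws from a law $p$ on $\mathcal A$ sum to $x$. Write $\psi_p$ and $\Sigma_p$ for the mean and variance of $p$. Uniformly over $x\in\mathbb Z^L$ and over $p$ with entries bounded away from zero,
$$T^{L/2}P_T(x;p)=\phi_{\Sigma_p}\Big(\frac{x-T\psi_p}{\sqrt T}\Big)+o(1),\qquad T^{L/2}P_T(x;p)\le Me^{-c|x-T\psi_p|^2/T}.\tag{7}$$
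The first statement is the lattice local limit theorem (Bhattacharya and Rao, 1976, Section 22), whose Fourier proof is uniform over this compact family of laws. For the second, tilt $p$ exponentially by a small multiple of $x/T-\psi_p$. Then apply the first statement to the tilted law and Hoeffding's lemma to the normalizing factor.

Substitute $\theta=\theta_0+v/\sqrt T$. By (7) and dominated convergence, for fixed $j$ and $r$ and positive continuous $g$,
$$\int_Ug(\theta)P_{T-j}(n-r;p(\theta))\,d\theta\sim g(\theta_0)\ell_T.\tag{8}$$
Together with (6) and $w\le1$, this gives $\mathbb Ew\sim\pi(\theta_0)\ell_T$.

*Step 2: the second moment.* By (6),
$$\mathbb Ew^2=\iint_{U\times U}\pi(\theta)\pi(\tilde\theta)\,\mathbb P(\theta,\tilde\theta\in C)\,d\theta\,d\tilde\theta+O(e^{-cT}).$$
Both points lie in $C$ only if nobody switches. Thus $\mathbb P(\theta,\tilde\theta\in C)=(1-q)^TP_T(n;\tilde p)$, where $\tilde p=p(\theta)+O(q)$ is the law of a choice given no switch. Put $\theta=\theta_0+v/\sqrt T$ and $\tilde\theta=\theta+h/T$. Lemma 1 gives $Tq\to\Lambda(h)$, so by (7),
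$$T^{L/2}\,\mathbb P(\theta,\tilde\theta\in C)\to e^{-\Lambda(h)}\phi_\Sigma(\xi-HXv).$$

The left side is at most $Me^{-c|h|}$, because $q\ge c|\psi(\tilde\theta)-\psi(\theta)|\ge c|h|/T$. It is also at most $T^{L/2}\mathcal L(\theta)\le Me^{-c|v|^2}$. The geometric mean of these two bounds is integrable in $(v,h)$. Hence
$$\mathbb Ew^2\sim\pi(\theta_0)^2\ell_TT^{-K}K!\operatorname{vol}(Z^\circ),\qquad \mathrm{Eff}_T\sim\frac{T^K\ell_T}{K!\operatorname{vol}(Z^\circ)}.\tag{9}$$

*Step 3: the acceptance rate.* Choose $\tau\in\mathbb R^K$ outside the span of any $K-1$ of the vectors $X'(a-\tilde a)$. The closure of a bounded nonempty cell then has a unique *lowest vertex*, at which $\tau'\theta$ is minimized. By (6), up to an error $O(e^{-cT})$, the acceptance rate is the probability that $\bar C$ has a lowest vertex in $U$.

Say that agent $t$ is *tied* at $\theta$ if $X\theta+e_t$ lies on one of that agent's tie hyperplanes. Every vertex solves a system of $K$ tie equations that are linearly independent in $\theta$. By A(i), the solution of any given such system has a bounded density. It is independent of the agents outside the system, so almost surely none of them is tied there.

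Call a point *degenerate* if it solves such a system involving $j<K$ agents. There are $O(T^{K-1})$ of these systems. If the solution lies in $\bar C$, the other $T-j$ choices sum to $n-r$ for one of finitely many $r$. By (8), $\bar C$ contains a degenerate point of $U$ with probability $O(T^{K-1}\ell_T)$.

At a nondegenerate solution, almost surely each of the $K$ agents lies on only one tie hyperplane. Indeed, suppose an agent lies on two, with normals $d$ and $\tilde d$. If $X'd$ and $X'\tilde d$ are independent, we can complete them to a system with fewer than $K$ agents, and the point is degenerate. Otherwise some nonzero combination $\nu$ of $d$ and $\tilde d$ has $X'\nu=0$. The two ties then determine $\nu'e$ from $u$, which has probability zero.

For a nondegenerate solution to be a vertex of $\bar C$, each of the $K$ agents must actually switch across the hyperplane. The point is then a *crossing*: $K$ distinct agents lie on walls indexed by a set $I\subset\mathcal E$ with $\det X'D_I\ne0$. Conversely, a crossing is almost surely nondegenerate, since otherwise one of its agents would be tied at a point determined by other agents.

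The walls divide a neighborhood of a crossing into $2^K$ cones. Write $\tau=\sum_{i\in I}\beta_iX'd_i$, where every $\beta_i\neq0$. Exactly one cone has the crossing as its lowest point, namely the one with directions $\{h:\beta_id_i'Xh>0\text{ for all }i\in I\}$. In that cone the $K$ choices sum to a vector $r_I$ that depends only on $I$. By convexity, the crossing is the lowest vertex of $\bar C$ exactly when the other choices sum to $n-r_I$. At most one crossing has this property.

For given $I$ and a given assignment of agents to its elements, change variables from the $K$ quantities $d_i'e_t$ to $\theta$. Integrating the remaining coordinates of each $e_t$ over its wall, and then over $u_t$, shows that the crossing has density $|\det X'D_I|\prod_{i\in I}\lambda_i(\theta)$. There are $T!/(T-K)!$ assignments, so
$$\mathrm{Acc}_T=\frac{T!}{(T-K)!}\sum_I|\det X'D_I|\int_U\prod_{i\in I}\lambda_i(\theta)\,P_{T-K}(n-r_I;p(\theta))\,d\theta+O(T^{K-1}\ell_T).$$
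The first claim follows from (8) and (4). The second then follows from (9). ∎

The efficiency also measures Monte Carlo variance. Suppose we estimate the posterior mean $\bar\varphi_T$ of $\varphi(\sqrt T(\theta-\theta_0))$, with $\varphi$ bounded, continuous and nonconstant. Inserting the factor $(\varphi(v)-\bar\varphi_T)^2$ in Step 2 shows that the large-$B$ variance per draw is asymptotic to the posterior variance divided by $\mathrm{Eff}_T$.

**Example 5: Restricted Multivariate Probit.** Take Example 1 with $L$ equations, unit variances and $\theta_0=0$, and let $X$ have nonzero rows $x_j'$. Then $Z$ is proportional to $\sum_j[-x_j,x_j]$, which can be any full-dimensional centered zonotope. Zonotopes approximate the ball, and the Mahler volume is continuous. Hence neither constant in (5) can be improved over the models of this section.

## 5 Additional Agents

Now simulate $T+m$ agents per draw. Each subset $\mathcal S$ of size $T$ has a cell $C_{\mathcal S}$. Use the weight
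$$w_m=\binom{T+m}{T}^{-1}\sum_{\mathcal S}\int_{C_{\mathcal S}}\pi,$$
and draw $\theta^b$ with density proportional to $\pi(\theta)\sum_{\mathcal S}\mathbb I\{\theta\in C_{\mathcal S}\}$. This sampler satisfies (2) with $\rho=1$. Denote its efficiency by $\mathrm{Eff}_{T,m}$.

The subsets need not be enumerated. Only the $O(m^L)$ cells of the enlarged sample whose total demand is $n$ plus a sum of $m$ bundles contribute. On each of them the fraction of matching subsets is a hypergeometric probability.

Let $\Delta_m$ be the difference between two independent sums of $m$ choices at $\theta_0$. Independently, let
$$R(h)=\sum_{i\in\mathcal E}\operatorname{sign}(d_i'Xh)\,d_iN_i,$$
where the $N_i$ are independent Poisson variables with means $\lambda_i|d_i'Xh|$.

**Proposition 4.** *Suppose Assumption A holds.*

*(i) No likelihood-free sampler that uses $T+m$ agents per draw and has constant $\rho(G)$ is more efficient than $\mathrm{Eff}_{T,m}$.*

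*(ii) For fixed $m$, $\ \mathrm{Eff}_{T,m}\sim T^K\ell_T\big/\int\mathbb P\{R(h)=\Delta_m\}\,dh$.*

*(iii) If $K=L$ and $X$ is the identity, the limit $\mathrm{Eff}_{\infty,m}$ in (ii) satisfies, as $m\to\infty$,*
$$\frac1{\mathrm{Eff}_{\infty,m}}=1+\frac1{\sqrt{4\pi m}}\sum_{i\in\mathcal E}\frac{\lambda_i\,(d_i'H^{-1}d_i)^2}{(d_i'H^{-1}\Sigma H^{-1}d_i)^{1/2}}+O(m^{-3/4}).$$
*In this case $\mathrm{Eff}_{T,m_T}\to1$ if and only if $m_T\to\infty$.*

*Proof.* Part (i) follows from the last paragraph of the proof of Proposition 1, with $\int_C\varphi\pi$ replaced by its average over subsets.

For (ii), expand $\mathbb Ew_m^2$ over pairs of subsets. A fraction $O(1/T)$ of the pairs have overlapping complements, and each of their terms is at most $\mathbb Ew_0^2$. They are negligible. Each remaining pair shares $T-m$ agents and has $m$ separate agents on each side.

Take $\theta$ and $\tilde\theta$ as in Step 2, and consider the event that the first subset matches $n$ at $\theta$ and the second at $\tilde\theta$. Condition on the choices of the separate agents, on which shared agents switch, and on both choices of each switcher. The event requires that the total change $R_T$ among the shared agents equal the first separate sum minus the second. It also requires that the remaining choices, which are independent draws from $\tilde p$, have one specified sum. By Lemma 1 and Poisson approximation, the number of switchers is tight and $R_T$ converges in law to $R(h)$. By (7), $T^{L/2}$ times the probability of the event converges to
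$$\mathbb P\{R(h)=\Delta_m\}\,\phi_\Sigma(\xi-HXv).$$

The following bounds justify this limit and its integration. Outside an event of probability $O(e^{-cT})$, at least $T/2$ shared agents do not switch. The conditional probability of the specified sum is then at most $MT^{-L/2}$. Next, by (1), $h'X'R_T/|h|$ is a sum of independent, bounded, nonnegative terms with total mean at least $c|h|$. The event requires $|R_T|\le Mm$, which by Chernoff's bound has probability at most $Me^{-c|h|}$. Since $|h|\le MT$ on $U\times U$, the exceptional probability $O(e^{-cT})$ is absorbed in $MT^{-L/2}e^{-c|h|}$. The event also has probability at most $\mathcal L(\theta)$. Thus both bounds of Step 2 hold, and (ii) follows because $\mathbb Ew_m=\mathbb Ew$.

For (iii), write $\phi=\phi_{2\Sigma}$. The summands of $\Delta_m$ are bounded and symmetric, take the value zero, and generate $\mathbb Z^K$. The first Edgeworth term therefore vanishes, and Theorem 22.1 of Bhattacharya and Rao (1976) gives, for $x\in\mathbb Z^K$,
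$$\big|m^{K/2}\,\mathbb P(\Delta_m=x)-\phi(x/\sqrt m)\big|\le Mm^{-1}(1+|x|/\sqrt m)^{-K-1}.\tag{10}$$
Put $h=\sqrt m\,k$ and $R(h)/\sqrt m=Hk+\zeta$. Then $\zeta$ has mean zero and variance $m^{-1/2}\sum_i\lambda_i|d_i'k|d_id_i'$. Poisson moment bounds give $\mathbb E|\zeta|^s\le M_sm^{-s/4}(1+|k|)^{s/2}$ for $s\ge2$.

Apply (10), and expand $\phi(Hk+\zeta)$ to second order in $\zeta$. To bound the errors for $|k|\ge1$, use the decay of the right side of (10) and of the third derivatives of $\phi$ on $\{|\zeta|\le|Hk|/2\}$. On the complement use Markov's inequality with $s>2K+6$. For $|k|\le1$ boundedness suffices. The error in (10) integrates to $O(m^{-1})$ and the Taylor remainder to $O(m^{-3/4})$. After substituting $x=Hk$,
$$\frac1{\mathrm{Eff}_{\infty,m}}=1+\frac1{2\sqrt m}\sum_i\lambda_i\int|d_i'H^{-1}x|\,\partial^2_{d_i}\phi(x)\,dx+O(m^{-3/4}).$$
Integrating by parts twice, the $i$-th integral equals $2(d_i'H^{-1}d_i)^2$ times the $N(0,2d_i'H^{-1}\Sigma H^{-1}d_i)$ density at zero. This proves the expansion.

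Finally, $w_{m+1}$ is an average of copies of $w_m$, so $\mathrm{Eff}_{T,m}$ is nondecreasing in $m$. With the expansion, this shows that $\mathrm{Eff}_{\infty,m}$ is below one for every $m$ and tends to one. The last claim follows. ∎

**Example 6: Multivariate Probit Again.** In Example 1 the matrix $H$ is diagonal and the coordinates of $R(h)$ are independent. The quantity $H_{jj}\int\mathbb P\{R_j(h)=x\}dh_j$ equals two if $x=0$ and one for any other integer. Therefore
$$\frac1{\mathrm{Eff}_{\infty,m}}=\mathbb E\,2^{\#\{j:\ \Delta_{m,j}=0\}}.$$
By Fourier inversion, $\mathbb P(\Delta_{m,j}=0)$ is smallest when the success probability is one half. It is then $\binom{2m}m4^{-m}\ge1/(2\sqrt m)$ for $m\ge1$. Jensen's inequality gives $\mathrm{Eff}_{\infty,m}\le2^{-K/(2\sqrt m)}$. Keeping the limiting efficiency away from zero as $K$ grows thus requires at least a constant times $K^2$ additional agents.

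## 6 Conclusion

In linear random utility models satisfying Assumption A, the prior mass of the solution cell takes the place of the Jacobian weight. No likelihood-free importance sampler with $T$ agents per draw improves on it. In large samples the Mahler volume of the zonotope of marginal agents determines what an accepted draw is worth, and this is at most $2^{-K}$ of an independent posterior draw. Under exact identification, efficiency tends to one precisely when the number of additional agents diverges. These results count simulations and not the arithmetic needed to integrate over cells. They do not cover Markov chain samplers, methods that rely on the form of the shock distribution, or models whose dimension grows with $T$.
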